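\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\hb}{\hat\beta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ln}{\mathcal{L}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{An Oracle Inequality for Tree Boosted\\ Varying Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Hooker gave a consistency theorem, without a rate, for varying coefficient models fitted by $o(\log n)$ rounds of tree boosting. We prove an oracle inequality for the same boosting recursion. It requires one main additional property of the trees, which concerns the reuse of earlier leaves and can be enforced in polynomial time. With a data driven stopping time, the estimated coefficients then compete with every tree ensemble with $k$ leaves, at a cost of $k/n$ times a power of $\log n$. Up to logarithms, one procedure thus attains the parametric rate for finite ensembles, the minimax rates for H\"older coefficients, and the minimax rate $n^{-2/3}$ under bounded Hardy--Krause variation. No tree is refitted or rescaled, the model may be misspecified, and the coefficients may be updated cyclically. Without the reuse property the inequality can fail by a power of $n$ at every stopping time.
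\end{abstract}

\section{Introduction}
This paper asks how fast gradient boosted trees \cite{friedman} can learn a varying coefficient model (VCM) \cite{hastie}. Given predictive covariates $X=(1,X^1,\dots,X^p)$, action covariates $Z$ of dimension $d$ and a response $Y$, the model has the linear predictor
\[
f_\beta(X,Z)=\beta^0(Z)+\sum_{j=1}^p\beta^j(Z)X^j .
\]
The tree boosted VCM of Zhou and Hooker \cite{zh} gives each coefficient its own ensemble,
\[
\hb_B^j(z)=\lambda\sum_{b=1}^B t_b^j(z),
\]
where $\lambda$ is a fixed learning rate and each leaf of $t_b^j$ carries an average of pseudo gradients. Their Theorem 3.1 states that the squared prediction error is $o_p(1)$. It assumes $L^2$ loss, coefficients in the span of indicators of rectangles, leaves with at least $n^{3/4+\eta}$ observations, $B=o(\log n)$ rounds, and a nearly optimal leaf in each round.

We keep this recursion and determine what it can achieve with suitably chosen trees. Each tree may introduce a bounded number of new leaves. It may also use any number of dyadic cells that lie next to the corners of earlier leaves, and it has to be competitive with trees made of such cells. Under a nondegenerate design, Theorem \ref{thm:main} gives a data driven $\hat B$ with
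\begin{equation}\label{eq:intro}
\E\|\hb_{\hat B}-\beta\|^2\le C\inf_{k,g}\left\{\norm{\beta-g}^2+(1+\norm{g}_\infty^2)\frac{k(\log n)^{2d+1}}{n}\right\}.
\end{equation}
Here $g$ ranges over all vectors of tree ensembles with $k$ leaves in total, with arbitrary depths, cut points and leaf values. For finite ensembles, $o_p(1)$ thus becomes $(\log n)^{2d+1}/n$, for the coefficients as well as for the predictions.

Three further results accompany (\ref{eq:intro}). Proposition \ref{prop:lower} shows that nearly optimal leaves alone do not imply it. Theorem \ref{thm:free} shows that consistency is retained under every design, for nearly $n$ rounds. Proposition \ref{prop:serial} covers cyclic updates, which the argument of \cite[Section 5]{zh} does not.

\subsection{Rates under VCM}
Other boosting algorithms for VCM appear in \cite{wang,zakrisson}, and \cite{delong} studies the convergence of the training loss for boosting with several parameters. We know of no statistical rate for these methods. The closest rate result is for the Bayesian ensemble VCBART \cite{vcbart}, whose posterior contracts at the H\"older minimax rate, up to a logarithm, in the empirical norm.

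Ordinary regression is the case $p=0$. Consistency of boosting in that case is studied in \cite{buhlmann,zhangyu,biau}. Ki and Guntuboyina \cite{ki} show that constrained least squares over tree ensembles attains $n^{-2/3}$, up to logarithms, under bounded Hardy--Krause variation. They leave open whether greedy boosting does so. Schuler, Li and van der Laan \cite{schuler} obtain a dimension free exponent on such classes by adding lasso refits to boosting. We reach $n^{-2/3}$ by stagewise updates alone. Our result concerns the tree rules of Section 2, so it does not settle the question for the splitting rule of XGBoost.

\subsection{Trees and Greedy Algorithms}
Sparse oracle inequalities are known for greedy methods that refit all selected terms \cite{barron,ssz,luo}. The bounds of \cite{luo} for plain $L^2$ boosting are in general slower. The idea of replacing the refit by gradient steps on the selected terms comes from gradient pursuit \cite{blumensath} and blended matching pursuit \cite{combettes}, and Lemma \ref{lem:contract} adapts the argument of \cite{ssz}. The connection between dyadic trees and Haar functions goes back to \cite{donoho}, and the statistical use of tensor wavelets to work such as \cite{neumann}.

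Two obstacles separate these ideas from tree boosting. Indicators of rectangles are linearly dependent, so they satisfy no sparse eigenvalue condition. Also, one tree can update only disjoint rectangles, whereas earlier leaves overlap. We embed the earlier leaves in a space whose dimension is larger by a polylogarithmic factor. This space is the sum of polylogarithmically many orthogonal parts, however many rounds have passed, and each part can be updated by a single tree.

\section{Tree Boosted VCM with Leaf Reuse}
\subsection{Notations}
The sample $(x_i,z_i,y_i)$, $i\le n$, is i.i.d., and the action space is $\mathbb{A}=(0,1]^d$. A rectangle is a set $R=\prod_k(a_k,b_k]\subseteq\mathbb{A}$. It \emph{restricts} coordinate $k$ if $(a_k,b_k]\ne(0,1]$. For $u:\mathbb{A}\to\mathbb{R}^{p+1}$ write $f_u(x,z)=x^Tu(z)$, $\norm{u}^2=\int|u|^2dz$ and $\norm{u}_\infty=\sup_z|u(z)|$. The norm of $L^2(P)$ is $\norm{\cdot}_P$. The empirical inner product is $\inner{v}{w}_n=n^{-1}\sum_iv_i^Tw_i$, with seminorm $\norm{\cdot}_n$.

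Fix an interaction order $q\in\{1,\dots,d\}$. The choice $q=d$ imposes no restriction. Put
\[
\Lambda=(\log n)^q,\qquad \tau^2=\frac{(\log n)^{q+1}}{n},\qquad L=\lfloor\log_2\tau^{-2}\rfloor .
\]

\subsection{Boosting Framework}
We use the loss $\Phi(v)-yv$, so the empirical risk is $\Ln(u)=n^{-1}\sum_i\{\Phi(x_i^Tu(z_i))-y_ix_i^Tu(z_i)\}$. Least squares corresponds to $\Phi(v)=v^2/2$. The recursion of \cite{zh} is as follows.
\begin{enumerate}[(B1)]
\item Set $\hb_0=0$.
\item Compute $\Delta^j_{b,i}=\{y_i-\Phi'(x_i^T\hb_b(z_i))\}x_i^j$ for all $i$ and $j$.
\item For each $j$ choose a tree partition of $\mathbb{A}$. On each leaf let $t_{b+1}^j$ be the mean of $\Delta_b^j$, or zero if the leaf is empty.
\item Set $\hb_{b+1}=\hb_b+\lambda t_{b+1}$.
\end{enumerate}
Let $n_R$ be the number of $z_i$ in $R$. The \emph{gain} of a family $\cP$ of disjoint rectangles is
\[
G_b^j(\cP)=\sum_{R\in\cP,\ n_R>0}\frac{1}{n\,n_R}\Big(\sum_{z_i\in R}\Delta_{b,i}^j\Big)^2 .
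\]
This is the squared empirical norm of the projection of $\Delta_b^j$ on the indicators of $\cP$. Hence
\begin{equation}\label{eq:gain}
|\langle\Delta_b^j,v\rangle_n|\le G_b^j(\cP)^{1/2}\norm{v}_n\qquad\text{for } v\in\operatorname{span}\{1_R:R\in\cP\}.
\end{equation}
The total gain of the trees chosen in round $b+1$ is $\Gamma_b=\sum_j\|t^j_{b+1}\|_n^2$.

\subsection{Charged and Free Leaves}
For a \emph{shape} $\ell\in\{0,1,\dots\}^d$, let $\mathcal{D}_\ell$ be the partition of $\mathbb{A}$ into dyadic rectangles with sides $2^{-\ell_1},\dots,2^{-\ell_d}$. Write $|\ell|=\sum_k\ell_k$. Let $\cS$ be the set of shapes with at most $q$ nonzero entries and $|\ell|\le L$. There are $O((r+1)^{q-1})$ shapes with at most $q$ nonzero entries and $|\ell|=r$, so $|\cS|=O(\Lambda)$.

A \emph{cell} is a member of $\mathcal{D}_\ell$ with $\ell\in\cS$. A \emph{grid rectangle} is a rectangle that is a union of cells of one shape. A cell $Q$ of shape $\ell$ is \emph{attached} to $R=\prod_k(a_k,b_k]$ if, for every $k$ with $\ell_k\ge1$, the dyadic parent of the $k$th side of $Q$ contains $a_k$ or $b_k$ in its interior. Thus the attached cells surround the corners of $R$ at every scale.

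Leaves are classified recursively. A leaf of $t^j_{b+1}$ is \emph{free} if it equals, or is a cell attached to, a charged leaf of one of $t_1^j,\dots,t_b^j$. Otherwise it is \emph{charged}. We write $\cA_b^j(\ell)$ for the set of cells of shape $\ell$ attached to charged leaves of $t_1^j,\dots,t_b^j$.

\subsection{Example}\label{sec:rule}
Here is an explicit rule for (B3). Fix $m\ge2q+1$. For each $j$, keep the tree of largest gain among the following candidates.
\begin{enumerate}[(D1)]
\item The tree with at most $2q+1$ leaves that cuts out the single cell of largest gain.
\item The partitions of $t_1^j,\dots,t_b^j$.
\item For each $\ell\in\cS$ with $\cA_b^j(\ell)\neq\emptyset$, a tree whose leaves are all free and include $\cA_b^j(\ell)$.
\item Optionally, any other trees with at most $m$ leaves, all of them grid rectangles. These may come from CART with restricted cut points.
\end{enumerate}
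To build the tree in (D3), choose a chain of shapes from $0$ to $\ell$ that raises one entry by one at each step. Start at the root, follow the chain, and halve a node exactly when it contains a member of $\cA_b^j(\ell)$. A cell containing an attached cell is attached, and the two halves of a node are attached to the same rectangles. So every leaf is free.

Each observation lies in one cell of each shape. Hence (D1)--(D3) take $O(n(b+1))$ operations in round $b+1$, up to logarithmic factors.

\section{Tree Boosted VCM Asymptotics}
\subsection{Tree Boosted VCM with Strongly Convex Loss}
Put $\epsilon=Y-\Phi'(X^T\beta(Z))$ and $\Sigma(z)=\E[XX^T\mid Z=z]$. Our assumptions are these.
\begin{enumerate}[(E1)]
\item $X\in\{1\}\times[-1,1]^p$ and $\norm{\beta}_\infty\le M$.
\item $0<\mu\le\{\Phi'(v)-\Phi'(w)\}/(v-w)\le1$ for all $v\ne w$.
\item $\E[\exp(\epsilon X^Ta)\mid Z]\le\exp(\sigma^2|a|^2/2)$ for all $a\in\mathbb{R}^{p+1}$.
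\item $Z$ has a density with values in $[1/\kappa,\kappa]$, and $\Sigma(z)\succeq I/\kappa$ for almost all $z$.
\end{enumerate}
Assumption (E3) does not require the VCM to be correct. For least squares it holds with the best local linear coefficients $\beta(z)=\Sigma(z)^{-1}\E[XY\mid Z=z]$ whenever $\epsilon$ has uniformly sub-Gaussian tails given $Z$. Logistic regression satisfies (E2) if its cumulant function is continued quadratically outside $|v|\le M\sqrt{p+1}$.

No smoothness of the density or of $\Sigma$ is assumed. A categorical action covariate can be included by assigning an interval to each level and spreading its observations over that interval with independent uniform noise.

\subsection{Decomposing Trees in the Haar Basis}
For a shape $\ell$ let $\ell^-_k=\max(\ell_k-1,0)$. For $U=\prod_kU_k\in\mathcal{D}_{\ell^-}$ define
\[
h_{\ell,U}(z)=|U|^{-1/2}1_U(z)\prod_{k:\ell_k\ge1}\chi_{U_k}(z^k),
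\]
where $\chi_{U_k}$ is $1$ on the left half of $U_k$ and $-1$ on the right half. These functions form the orthonormal tensor Haar basis of $L^2(\mathbb{A})$. Let $V$ be the span of those with $\ell\in\cS$. For $g\in V^{p+1}$, let $s(g)$ be the total number of nonzero Haar coefficients of its components.

For a rectangle $R$, let $H(R)$ consist of the $h_{\ell,U}$ such that $a_k$ or $b_k$ is interior to $U_k$ whenever $\ell_k\ge1$. Let $H_\cS(R)$ be the subset with $\ell\in\cS$.

\begin{lemma}\label{lem:haar}
\begin{enumerate}[(i)]
\item $1_R$ is orthogonal to every Haar function outside $H(R)$. A shape with $r$ nonzero entries occurs at most $2^r$ times in $H(R)$, and it occurs only if $R$ restricts those $r$ coordinates.
\item A member of $H_\cS(R)$ of shape $\ell$ is a linear combination of indicators of cells of shape $\ell$ attached to $R$.
\item The span of $H_\cS(R)$ contains the indicator of every cell attached to $R$. It contains $1_R$ if $R$ is a grid rectangle.
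\end{enumerate}
\end{lemma}

\subsection{Oracle Inequality}
We place the following conditions on the trees, with fixed $m$ and $\nu\in(0,1]$.
\begin{enumerate}[(T1)]
\item The learning rate is a constant in $(0,1/(p+1)]$.
\item Every tree has at most $m$ charged leaves.
\item $\Gamma_b\ge\nu G_b^j(\cP)$ for all $b,j$, whenever $\cP$ is a single cell or the set of leaves of one of $t_1^j,\dots,t_b^j$.
\item $\Gamma_b\ge\nu G_b^j(\cA_b^j(\ell))$ for all $b,j$ and $\ell\in\cS$.
\item Every leaf is a grid rectangle.
\end{enumerate}
The rule of Section \ref{sec:rule} satisfies (T2)--(T5) with $\nu=1$ on every sample.

Condition (T3) plays the role of the greedy condition (C4) of \cite{zh}. That condition involves population residuals and a different normalization, while (T3) uses the observable least squares gain. For trees with at most $m$ leaves, (T3) holds as soon as each round gains a fixed fraction of the gain of the best rectangle. The reuse property is (T4).

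Let $\mathcal{E}_k$ be the set of maps $\sum_{i=1}^ka_i1_{R_i}\mathbf{e}_{j_i}$, where the $\mathbf{e}_j$ are the coordinate vectors and the $R_i$ are arbitrary rectangles restricting at most $q$ coordinates. This set contains all vectors of ensembles with $k$ leaves in total and depth at most $q$, and of any depth if $q=d$. Define the stopping time
\[
\hat B\in\arg\min_{1\le B\le n}\{\Ln(\hb_B)+AB\Lambda/n\}.
\]
From now on $n\ge n_0$. Unless stated otherwise, $n_0$ and the positive constants $c,C,A_0$ depend only on $p,d,M,\mu,\sigma,\kappa,\lambda,m,\nu$.

\begin{theorem}\label{thm:main}
Assume (E1)--(E4) and (T1)--(T5). For every $g\in V^{p+1}$ and $1\le B\le n$,
\begin{equation}\label{eq:path}
\E\|\hb_B-\beta\|^2\le C\left\{\norm{\beta-g}^2+\exp\Big(-\frac{cB}{s(g)+\Lambda}\Big)+\frac{B\Lambda}{n}\right\}.
\end{equation}
If $A\ge A_0$, then
\begin{align}
\E\|\hb_{\hat B}-\beta\|^2&\le CA\inf_{g\in V^{p+1}}\left\{\norm{\beta-g}^2+(s(g)+\Lambda)\tau^2\right\},\label{eq:sparse}\\
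\E\|\hb_{\hat B}-\beta\|^2&\le CA\inf_{k\ge1}\inf_{g\in\mathcal{E}_k}\left\{\norm{\beta-g}^2+(1+\norm{g}_\infty^2)\frac{k(\log n)^{2q+1}}{n}\right\}.\label{eq:oracle}
\end{align}
\end{theorem}
Since $\norm{f_u}_P^2\le\kappa(p+1)\norm{u}^2$, the same bounds hold for the prediction error. Taking $A=\log\log n$ removes the need to know $A_0$, at the cost of that factor.

\begin{corollary}\label{cor:rates}
Fix $A\ge A_0$. The risk $\E\|\hb_{\hat B}-\beta\|^2$ has the following orders, with constants depending also on the class.
\begin{enumerate}[(i)]
\item $O(k(\log n)^{2q+1}/n)$ if $\beta\in\mathcal{E}_k$, uniformly in $k$.
\item $O(n^{-2/3}(\log n)^{(5q-1)/3})$ if $\beta$ is an $L^2$ limit of members of $\bigcup_k\mathcal{E}_k$ with $\sum_i|a_i|\le M$.
\item $O(\{(\log n)^{q+1}/n\}^{2\alpha/(2\alpha+r)})$ if each $\beta^j$ is a sum of a bounded number of $\alpha$-H\"older functions, $0<\alpha\le1$, each depending on at most $r\le q$ coordinates.
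\end{enumerate}
\end{corollary}

The procedure does not use $k$, $\alpha$ or $r$. A function of bounded Hardy--Krause variation with interactions of order at most $q$ is a signed mixture of indicators of rectangles \cite{ki}, so it falls under (ii).

The powers of $n$ are optimal even when only the intercept varies. For (i) this is the parametric bound on $k$ fixed cells, for (ii) see \cite{ki}, and for (iii) see \cite{stone}. We do not claim optimal logarithms. In case (ii), the least squares estimator of \cite{ki} has a smaller logarithmic factor and needs no lower bound on the density.

The next result shows that (T4) cannot be dropped, even for a fixed target and a uniform design. For its example, Theorem \ref{thm:main} would give $(\log n)^3/n$.

\begin{proposition}\label{prop:lower}
Take least squares with $p=0$, $d=q=1$ and $\lambda=1$. Let $Z$ be uniform, let $\epsilon$ be an independent standard normal variable, and let $\beta=1_{(1/4,1/2]}-1_{(1/2,3/4]}$. There is a tree rule satisfying (T1)--(T3) and (T5), with $m=9$ and $\nu=1/81$, such that
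\[
P\Big(\inf_{B\ge0}\|\hb_B-\beta\|^2\ge cn^{-7/8}\Big)\to1 .
\]
\end{proposition}

\subsection{Consistency under Any Design}
The prediction theorem of \cite{zh} does not assume (E4). We therefore add a bound that uses none of (E4), (T4) and (T5). Its optimization step follows the classical analysis of weak greedy algorithms \cite{temlyakov}. Write $[v]_K$ for $v$ clipped to $[-K,K]$.

\begin{theorem}\label{thm:free}
Assume (E1), (E2), (T1)--(T3), and $\E[e^{a\epsilon}\mid X,Z]\le e^{\sigma^2a^2/2}$ for all real $a$. Let $g=\sum_ia_i1_{Q_i}\mathbf{e}_{j_i}$ with cells $Q_i$, and let $v_0>0$ satisfy $\sum_i|a_i|\le v_0$. There is $\omega=\omega(\nu,p)>0$ such that, for $B\ge1$ and $K\ge1+\sup|f_\beta|$,
\[
\E\|[f_{\hb_B}]_K-f_\beta\|_P^2\le C\left\{\norm{f_{g-\beta}}_P^2+\Big(\frac{v_0^2}{B}\Big)^\omega+K^2B\tau^2\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:free}
Let $q=d$ and $B=B_n\to\infty$.
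\begin{enumerate}[(i)]
\item If $B(\log n)^{d+1}/n\to0$ and $K$ is fixed, the risk above tends to zero. If also $\Sigma(Z)$ is almost surely nonsingular, then $\hb_B(Z^*)-\beta(Z^*)\to0$ in probability for an independent copy $Z^*$ of $Z$.
\item If every nonempty leaf has at least $N_n$ observations and $B^2(\log n)^{d+2}/N_n\to0$, then $\|f_{\hb_B}-f_\beta\|_P^2=o_p(1)$ without clipping.
\end{enumerate}
\end{corollary}
Part (ii) includes the range $N_n\ge n^{3/4+\eta}$, $B=o(\log n)$ of \cite{zh}.

\section{Selection and Serialization}
Our proofs allow a coefficient to be skipped in a round by setting $t^j_{b+1}=0$. Conditions (T3) and (T4) involve only the total gain. They therefore hold if one applies the rule of Section \ref{sec:rule} and updates only the coefficient with the largest gain.

In the \emph{serialized} algorithm, each round visits all coefficients in some order and recomputes the pseudo gradients before each tree. This is discussed in \cite[Section 5]{zh}, and cyclic updates are also used in \cite{zakrisson}.

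\begin{proposition}\label{prop:serial}
Consider the serialized algorithm with any fixed $\lambda\in(0,1]$ in place of (T1). In (T3) and (T4), replace $\Gamma_b$ by $\|t_{b+1}^j\|_n^2$, and compute the gains from the pseudo gradients to which $t^j_{b+1}$ is fitted. Then Theorems \ref{thm:main} and \ref{thm:free} and their corollaries remain valid.
\end{proposition}

\section{Conclusion}
With a fixed learning rate and leaf means, tree boosted VCM can compete with the best tree ensemble of every size, up to logarithmic factors. It suffices that the trees add new leaves slowly and make good use of the cells around old ones. Our analysis keeps $p$ and $d$ fixed. It applies to CART only when CART is compared with the candidates (D1)--(D3). The optimal logarithmic factors, the case of growing dimensions and the practical value of the reuse step remain to be studied.

\appendix
\section{Proofs}

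\subsection{Proof of Lemma \ref{lem:haar}}
(i) The integral of $1_Rh_{\ell,U}$ factorizes over coordinates. If $\ell_k\ge1$ and neither $a_k$ nor $b_k$ is interior to $U_k$, the $k$th factor vanishes. A point is interior to at most one dyadic interval of a given length, and $0$ and $1$ are interior to none.

(ii) The function $h_{\ell,U}$ is constant on each cell of shape $\ell$ inside $U$. When $\ell_k\ge1$, the $k$th side of such a cell has parent $U_k$.

(iii) A function constant on the cells of shape $\ell\in\cS$ is a linear combination of Haar functions of shapes $\ell'\le\ell$, and these shapes lie in $\cS$. Together with (i), this proves the claim for grid rectangles.

A cell $Q$ attached to $R$ is a grid rectangle, so it remains to show that $H(Q)\subseteq H(R)$. If an endpoint of the side $Q_k$ is interior to a dyadic interval $U_k$, then $U_k$ strictly contains $Q_k$. It therefore contains the parent of $Q_k$, whose interior contains $a_k$ or $b_k$. \qed

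\subsection{Proof of Theorem \ref{thm:main}}
Let $W_b^j$ be the span of all $1_R$ and $H_\cS(R)$, where $R$ runs over the charged leaves of $t_1^j,\dots,t_b^j$. Put $W_b=\prod_jW_b^j$. By Lemma \ref{lem:haar} and (T2),
\begin{equation}\label{eq:dim}
\hb_b\in W_b,\qquad \dim W_b\le(p+1)mb(1+2^q|\cS|)\le Cb\Lambda .
\end{equation}
Under (T5), $W_b^j$ is spanned by the Haar functions in these sets $H_\cS(R)$, so $W_b\subseteq V^{p+1}$.

Fix $g\in V^{p+1}$ and write
\[
e_b=\Ln(\hb_b)-\Ln(g),\qquad F=\norm{f_\beta}_n^2+\norm{\epsilon}_n^2/\mu .
\]
Since $X^0=1$, (E3) makes $\epsilon$ sub-Gaussian, and so $\E F^2\le C$.

\begin{lemma}\label{lem:descent}
We have $e_{b+1}\le e_b-\lambda\Gamma_b/2$, $e_0\le F$ and $\sum_b\Gamma_b\le2F/\lambda$. If all nonempty leaves have at least $N$ observations, then $\|\hb_B\|_\infty^2\le2BnF/N$.
\end{lemma}
\begin{proof}
Leaf means satisfy $\langle\Delta_b^j,t_{b+1}^j\rangle_n=\|t_{b+1}^j\|_n^2$. By (E2), (E1) and (T1),
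\[
e_{b+1}-e_b\le-\lambda\Gamma_b+\tfrac12\lambda^2\|f_{t_{b+1}}\|_n^2\le-\lambda\Gamma_b+\tfrac12\lambda^2(p+1)\Gamma_b\le-\tfrac12\lambda\Gamma_b .
\]
By (E2) again, $\Ln(0)-\Ln(\beta)\le\norm{f_\beta}_n^2+\norm{\epsilon}_n^2/2$, and $\Ln(u)-\Ln(\beta)\ge-\norm{\epsilon}_n^2/(2\mu)$ for all $u$. Thus $\Ln(0)-\inf\Ln\le F$, which gives the next two claims. For the last one, use $\norm{t_{b+1}}_\infty^2\le n\Gamma_b/N$ and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:design}
Under (E1) and (E4) there is an event $\Omega$, determined by the covariates, with $P(\Omega^c)\le Cne^{-c(\log n)^2}$, on which every $u\in V^{p+1}$ satisfies
\[
\norm{u}^2\le2\kappa^2\norm{f_u}_n^2,\qquad \norm{u}_n^2\le\tfrac32\kappa\norm{u}^2 .
\]
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp} as in \cite{cohen}. Suppose $\phi_1,\dots,\phi_D$ are orthonormal in $L^2(P)$ and $\sum_i\phi_i^2\le K_0$. Then their empirical Gram matrix is within $1/2$ of the identity in operator norm, except with probability at most $2De^{-n/(10K_0)}$.

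Apply this to the space $\{f_u:u\in V^{p+1}\}$, for which $D\le Cn$. By (E4), $\norm{u}^2\le\kappa^2\norm{f_u}_P^2$. At any point exactly one Haar function of each shape is nonzero, so
\[
\sum_i\phi_i(x,z)^2=\sup_{\norm{f_u}_P=1}f_u(x,z)^2\le\kappa^2(p+1)\sum_{\ell\in\cS}2^{|\ell|}\le CL^{q-1}2^L\le\frac{Cn}{(\log n)^2}.
\]
On the resulting event, $\frac12\norm{f_u}_P^2\le\norm{f_u}_n^2\le\frac32\norm{f_u}_P^2$. The first claim follows. For the second, apply the upper bound to $u^j\mathbf{e}_0$ and sum over $j$.
\end{proof}

The next lemma is the main step. Its contraction factor does not deteriorate as the ensemble grows.

\begin{lemma}\label{lem:contract}
On $\Omega$, $e_B\le F\exp\{-cB/(s(g)+\Lambda)\}$ for all $B$.
\end{lemma}
\begin{proof}
Fix $b$ and put $u=g-\hb_b\in V^{p+1}$. By (E2) and Lemma \ref{lem:design},
\begin{equation}\label{eq:sc}
e_b\le\sum_j\langle\Delta_b^j,u^j\rangle_n-\frac{\mu}{4\kappa^2}\norm{u}^2 .
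\end{equation}
Split the Haar expansion of $u^j$ as
\[
u^j=\sum_{\ell\in\cS}u^j_\ell+\sum_{h\notin W_b^j}\theta_{j,h}h ,
\]
where $u_\ell^j$ collects the terms of shape $\ell$ whose Haar functions lie in $W_b^j$. Since $\hb_b^j\in W_b^j$, each $\theta_{j,h}$ is a coefficient of $g^j$. At most $s(g)$ of them are therefore nonzero.

By Lemma \ref{lem:haar}(ii), $u_\ell^j$ is a linear combination of indicators of $\cA_b^j(\ell)$. So (\ref{eq:gain}), (T4) and Lemma \ref{lem:design} give
\[
\langle\Delta_b^j,u_\ell^j\rangle_n\le\Big(\frac{3\kappa\Gamma_b}{2\nu}\Big)^{1/2}\|u_\ell^j\| .
\]
Each Haar function in $V$ is a linear combination of indicators of at most $2^q$ disjoint cells. By (T3), their joint gain is at most $2^q\Gamma_b/\nu$. Hence
\[
\langle\Delta_b^j,\theta_{j,h}h\rangle_n\le\Big(2^q\,\frac{3\kappa\Gamma_b}{2\nu}\Big)^{1/2}|\theta_{j,h}| .
\]
Orthogonality gives $\sum_{j,\ell}\|u_\ell^j\|^2+\sum_{j,h}\theta_{j,h}^2=\norm{u}^2$. Put $J=(p+1)|\cS|+2^qs(g)$. By Cauchy--Schwarz, the sum in (\ref{eq:sc}) is at most $\{3\kappa J\Gamma_b/(2\nu)\}^{1/2}\norm{u}$. Maximizing the resulting bound over $\norm{u}$ yields
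\[
e_b\le\frac{3\kappa^3J}{2\mu\nu}\,\Gamma_b .
\]
Lemma \ref{lem:descent} now gives $e_{b+1}\le(1-\rho)e_b$ with $\rho=\lambda\mu\nu/(3\kappa^3J)\in(0,1)$. Iterate, and use $e_0\le F$ and $J\le C(s(g)+\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Assume (E3) and (T2). There are a constant $C_1$, not depending on $g$, and a variable $\xi\ge0$ with $\E\xi\le C/n$, such that for all $B\ge1$ and $u=\hb_B-g$,
\[
\inner{\epsilon}{f_u}_n\le(C_1B\Lambda/n+\xi)^{1/2}\norm{u}_n .
\]
Under the noise assumption of Theorem \ref{thm:free}, the same holds with $\norm{f_u}_n$ in place of $\norm{u}_n$.
\end{lemma}
\begin{proof}
Condition on the $z_i$. The vector $(1_R(z_i))_i$ and the set $H_\cS(R)$ depend only on where the $2d$ endpoints of $R$ lie relative to the sample coordinates and the multiples of $2^{-L}$. There are at most $(7n)^{2d}$ possibilities. So the restriction of $\operatorname{span}(W_B,g)$ to the sample lies in one of at most $(7n)^{2dm(p+1)B}$ spaces determined by the $z_i$. As in (\ref{eq:dim}), each has dimension at most $CB\Lambda$.

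The unit sphere of a space of dimension $D$ has a $1/2$-net with at most $5^D$ points. Take such a net, for $\norm{\cdot}_n$, in each space. Their union has at most $e^{C'B\Lambda}$ points. Let $T_B$ be the supremum of $\inner{\epsilon}{f_u}_n$ over all the spheres. It is at most twice the maximum over the nets.

For a fixed unit $u$, (E3) gives $P(\inner{\epsilon}{f_u}_n>a)\le e^{-na^2/(2\sigma^2)}$ for $a>0$. Therefore
\[
P\big(T_B^2>8\sigma^2(C'B\Lambda+B+t)/n\big)\le e^{-B-t},\qquad t\ge0 .
\]
Set $C_1=8\sigma^2(C'+1)$ and $\xi=\sup_B(T_B^2-C_1B\Lambda/n)_+$. Summing over $B$ and integrating over $t$ gives $\E\xi\le8\sigma^2/n$. For the last claim, condition on the $(x_i,z_i)$ and use the seminorm $\norm{f_u}_n$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\tilde B\in\{1,\dots,n\}$ be any random index and put $u=\hb_{\tilde B}-g$. By (E2),
\begin{equation}\label{eq:basic}
e_{\tilde B}\ge\frac\mu2\norm{f_u}_n^2-\norm{f_{g-\beta}}_n\norm{f_u}_n-\inner{\epsilon}{f_u}_n .
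\end{equation}
On $\Omega$ we have $\norm{u}_n^2\le3\kappa^3\norm{f_u}_n^2$. Apply Lemma \ref{lem:noise}, and use $ab\le2a^2/\mu+\mu b^2/8$ twice. With $A_0=\max(1,6\kappa^3C_1/\mu)$ this gives
\[
\frac\mu4\norm{f_u}_n^2\le e_{\tilde B}+\frac{A_0\tilde B\Lambda}{n}+\frac2\mu\norm{f_{g-\beta}}_n^2+\frac{6\kappa^3}{\mu}\xi\qquad\text{on }\Omega .
\]
The left side is at least $\mu\norm{u}^2/(8\kappa^2)$, and $\E\norm{f_{g-\beta}}_n^2\le C\norm{g-\beta}^2$. Outside $\Omega$, Lemma \ref{lem:descent} with $N=1$ gives
\[
\E\big[1_{\Omega^c}\|\hb_{\tilde B}-\beta\|^2\big]\le Cn^2\,\E[1_{\Omega^c}(1+F)]\le Cn^2P(\Omega^c)^{1/2}\le C/n .
\]
Taking $\tilde B=B$ and using Lemma \ref{lem:contract} proves (\ref{eq:path}).

For $\tilde B=\hat B$, the definition of $\hat B$ gives $e_{\hat B}+A_0\hat B\Lambda/n\le e_B+AB\Lambda/n$ for all $1\le B\le n$. So the risk at $\hat B$ is at most $A$ times the right side of (\ref{eq:path}). Choose $B=\lceil(s(g)+\Lambda)\log n/c\rceil$. If $B\le n$, this yields the bound in (\ref{eq:sparse}) for $g$. Otherwise $(s(g)+\Lambda)\tau^2\ge c$, and it suffices to note that the comparator $0$ with $B=1$ bounds the risk by $CA$.

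Finally let $g\in\mathcal{E}_k$, and let $\bar g$ be its orthogonal projection on $V^{p+1}$. By Lemma \ref{lem:haar}(i), only shapes with at most $q$ nonzero entries occur in $g$, each at most $2^qk$ times. A coefficient of shape $\ell$ is at most $\norm{g}_\infty2^{(q-|\ell|)/2}$ in absolute value. Hence $s(\bar g)\le Ck\Lambda$ and
\[
\norm{g-\bar g}^2\le Ck\norm{g}_\infty^2\sum_{r>L}r^{q-1}2^{-r}\le Ck\norm{g}_\infty^2\Lambda\tau^2 .
\]
Using $\bar g$ in (\ref{eq:sparse}) proves (\ref{eq:oracle}).
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}
Part (i) is (\ref{eq:oracle}) with $g=\beta$.

For (ii), Lemma \ref{lem:haar}(i) shows that the Haar coefficients $\theta$ of shape $\ell$ satisfy $\sum|\theta|\le C2^{-|\ell|/2}$, and that they vanish if $\ell$ has more than $q$ nonzero entries. Both properties pass to $L^2$ limits. Let $g$ keep the coefficients of $\beta$ with $\ell\in\cS$ and $|\theta|>\tau$. Each shape has at most $(p+1)2^{|\ell|}$ coefficients, and $\min(\theta^2,\tau^2)\le\tau|\theta|$. Thus
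\[
\norm{\beta-g}^2+s(g)\tau^2\le CL^{q-1}\sum_{r\le L}\min(2^r\tau^2,2^{-r/2}\tau)+C\sum_{r>L}r^{q-1}2^{-r}\le CL^{q-1}\tau^{4/3}.
\]
Now apply (\ref{eq:sparse}).

For (iii), let $J=\lfloor\log_2\tau^{-2/(2\alpha+r)}\rfloor$, so that $rJ\le L$. Average each summand over the cells with side $2^{-J}$ in the coordinates on which it depends. The result is a $g\in V^{p+1}$ with $s(g)\le C2^{rJ}$ and $\norm{\beta-g}^2\le C2^{-2\alpha J}$. Apply (\ref{eq:sparse}) again. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Put $\delta=2^{-L}$ and $N=\lceil n^{1/8}\rceil$. Call a tree \emph{acceptable} if it has at most nine leaves, cuts only at multiples of $\delta$, and gains at least $1/9$ as much as the best grid interval. Acceptable trees satisfy (T2), (T3) and (T5) with $m=9$ and $\nu=1/81$.

The \emph{default} tree cuts at the endpoints of the best grid interval. If an endpoint is an odd multiple of $\delta$, it also cuts at the two neighboring multiples. This tree is acceptable. Our rule uses the trees prescribed below in rounds $1,\dots,N$, as long as they are acceptable, and default trees from then on. We work on $\Omega$, where each grid interval has empirical mass between $1/2$ and $3/2$ times its length.

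\emph{The prescribed trees.} A \emph{bump} with center $o$ and radius $w$ takes values $a_-$ on $(o-w,o]$ and $a_+$ on $(o,o+w]$, and vanishes elsewhere. Its \emph{energy} is its squared empirical norm. Start from the bump $\psi_0=\beta$. Given a sum of bumps $\psi_b$, select one of largest energy $\eta_b$. Tree $b+1$ cuts at the eight points
\[
o,\qquad o\pm w\pm w/4,\qquad 2b\delta,\quad(2b+1)\delta,\quad(2b+2)\delta .
\]
Let $\psi_{b+1}$ be $\psi_b$ minus its empirical leaf means.

This step replaces the selected bump by two bumps of empirical mean zero, with centers $o\pm w$ and radius $w/4$. It leaves all other bumps unchanged. Indeed, by induction the other bumps have mean zero, and the intervals $(o-4w/3,o+4w/3)$ of the current bumps are disjoint subsets of $(1/6,5/6)$, while $2N\delta<1/6$.

While all cuts are on the grid, the absolute values of a new bump are between $1/4$ and $3/4$ times an absolute value of its parent. A bump of generation $t$ therefore has radius $w=4^{-t-1}$ and energy between $64^{-t}/4$ and $3w$. One of the $b+1$ bumps of $\psi_b$ has generation at most $\log_2(b+1)$. Hence $\eta_b\ge N^{-6}/4$ for $b<N$, and the selected radius is at least $N^{-6}/12\ge8\delta$ for large $n$. Its five cuts are thus even multiples of $\delta$, which continues the induction.

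On $\psi_b$, the two leaves adjacent to $o$ gain at least $(3w/8)(a_-^2+a_+^2)\ge\eta_b/4$. Any single interval gains at most $2\eta_b$. This is clear for $b=0$. For $b>0$, only the at most two partly covered bumps contribute to its sum.

\emph{The effect of noise.} The prescribed trees depend only on the $z_i$. Boosting with them is linear in the responses, so $\hb_b=\beta-\psi_b+\phi_b$, where $\phi_b$ is the fit to $\epsilon$ alone. Let $\Pi$ project on the span of the at most $9N$ prescribed leaf indicators. Since $\norm{\epsilon-\phi_b}_n\le\norm{\epsilon}_n$, we have
\[
\max_{b\le N}\norm{\phi_b}_n\le2\norm{\Pi\epsilon}_n=O_p(\sqrt{N/n}).
\]
By a union bound, the largest gain of $\epsilon$ on a grid interval is $O_p(\log n/n)$. The square root of a gain is a seminorm of the residual $\psi_b+\epsilon-\phi_b$. On any family of at most nine grid intervals, noise therefore changes it by $O_p(\sqrt{N/n})=o_p(N^{-3})$, uniformly.

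So with probability tending to one, every prescribed tree has gain ratio at least $1/8-o(1)$ and is acceptable. Moreover $\|\hb_B-\beta\|_n\ge N^{-3}/3$ for all $B<N$. Since $\hb_B-\beta\in V$, Lemma \ref{lem:design} gives $\|\hb_B-\beta\|^2\ge cn^{-3/4}$ for these $B$.

\emph{Later rounds.} Every tree that cuts at an odd multiple of $\delta$ has the two adjacent intervals of length $\delta$ as leaves. As $\lambda=1$, it resets the fit on each of them to the mean response. A tree that does not cut there leaves the jump unchanged.

Hence, for all $B\ge N$ and $1\le i\le N$, the jump $J_i$ of $\hb_B$ at $(2i-1)\delta$ is the difference of the two adjacent noise means. Given the design, the $J_i$ are independent centered normal variables with variance at least $4/(3n\delta)$. With probability tending to one,
\[
\inf_{B\ge N}\|\hb_B-\beta\|^2\ge\frac\delta2\sum_{i\le N}J_i^2\ge\frac{N}{3n}\ge\frac13n^{-7/8}.
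\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:free} and Corollary \ref{cor:free}}
Relation (\ref{eq:dim}), Lemmas \ref{lem:descent} and \ref{lem:noise}, and inequality (\ref{eq:basic}) do not use (E4), (T4) or (T5).

\emph{Training loss.} Put $v_b=v_0+\lambda\sum_{a<b}\sqrt{(p+1)\Gamma_a}$. By convexity, (\ref{eq:gain}) and (T3),
\[
e_b\le\sum_j\langle\Delta_b^j,g^j-\hb_b^j\rangle_n\le v_b\sqrt{\Gamma_b/\nu}.
\]
Suppose $e_B>0$, so that $e_b\ge e_B>0$ for $b\le B$. Let $\gamma=\frac12\sqrt{\nu/(p+1)}$ and $r_b=\lambda\sqrt{(p+1)\Gamma_b}/v_b$. Then $v_{b+1}=v_b(1+r_b)$, and Lemma \ref{lem:descent} gives $e_{b+1}\le e_b(1-\gamma r_b)$. Thus $e_bv_b^\gamma$ is nonincreasing for $b\le B$, and $v_b\le v_0(F/e_B)^{1/\gamma}$. It follows that
\[
\frac{2F}{\lambda}\ge\sum_{b<B}\Gamma_b\ge\frac{\nu Be_B^2}{v_0^2}\Big(\frac{e_B}{F}\Big)^{2/\gamma}.
\]
With $\omega=\gamma/(2+2\gamma)$, this says $e_B\le F^{1-\omega}\{2v_0^2/(\lambda\nu B)\}^\omega$. The same bound is trivial if $e_B\le0$. Combining it with (\ref{eq:basic}) and the second form of Lemma \ref{lem:noise}, we obtain
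\[
\E\|f_{\hb_B}-f_\beta\|_n^2\le C\{\norm{f_{g-\beta}}_P^2+(v_0^2/B)^\omega+B\Lambda/n\}.
\]
Clipping does not increase the left side.

\emph{Prediction error.} Let $\mathcal{F}$ be the class of functions $[f_u]_K-f_\beta$, with $u$ in any space of the form $W_B$. They are bounded by $2K$. Theorem 11.2 of \cite{gyorfi} states that
\[
P\Big(\sup_{v\in\mathcal{F}}(\norm{v}_P-2\norm{v}_n)>\eta\Big)\le3\,\E\mathcal{N}(\sqrt2\eta/24)\exp\Big(-\frac{n\eta^2}{288(2K)^2}\Big),
\]
where $\mathcal{N}$ is the empirical $L^2$ covering number of $\mathcal{F}$ on $2n$ sample points.

As in Lemma \ref{lem:noise}, the restrictions of the $u$ to these points lie in at most $(Cn)^{CB}$ spaces of dimension $D\le CB\Lambda$. A space of dimension $D$, clipped at $K$, has covering number at most $(CK/\eta)^{C(D+1)}$ at radius $\eta<K/2$ \cite[Theorems 9.4 and 9.5]{gyorfi}. Hence $\log\mathcal{N}(\sqrt2\eta/24)\le CB\Lambda\log n$ for $\eta\ge K/\sqrt n$. Integrating the tail gives
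\[
\E\sup_{v\in\mathcal{F}}(\norm{v}_P-2\norm{v}_n)_+^2\le CK^2B\tau^2,
\]
and the theorem follows.

\emph{The corollary.} Dyadic step functions are dense in $L^2(P_Z)$ for every law of $Z$. When $q=d$, any fixed vector of them is an admissible $g$ for large $n$. This proves the first claim of (i).

Let $u=\hb_B-\beta$ and $0<\eta\le(p+1)^{-1/2}$. Since $K\ge1+\sup|f_\beta|$, the squared clipped error is at least $\min(f_u^2,1)$. If $|u(z)|\ge\eta$, shrinking $u(z)$ to length $\eta$ shows that the conditional mean of this quantity given $Z^*=z$ is at least $\eta^2\lambda_{\min}(\Sigma(z))$. Hence for every $t>0$,
\[
P(|u(Z^*)|\ge\eta)\le P(\lambda_{\min}(\Sigma(Z))<t)+o(1).
\]
Letting $t\to0$ completes (i).

For (ii), take $K^2=Bn\log n/N_n$. By Lemma \ref{lem:descent}, clipping is inactive with probability tending to one. Also $K^2B\tau^2=B^2(\log n)^{d+2}/N_n\to0$. \qed

\subsection{Proof of Proposition \ref{prop:serial}}
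Keep the notation $\Gamma_b=\sum_j\|t_{b+1}^j\|_n^2$, and let $G_b^j$ refer to the pseudo gradients at the start of the round. Since $|x^j|\le1$ and $\lambda\le1$, updating coefficient $j$ lowers $\Ln$ by at least $\lambda\|t_{b+1}^j\|_n^2/2$. So Lemma \ref{lem:descent} holds.

By (E2), the updates that precede coefficient $j$ in the round change its pseudo gradient by at most $\lambda\sum_{i\ne j}\|t_{b+1}^i\|_n\le\sqrt{p\Gamma_b}$ in empirical norm. Projections are contractions, so each family $\cP$ in the assumed conditions satisfies
\[
G_b^j(\cP)^{1/2}\le\sqrt{\Gamma_b/\nu}+\sqrt{p\Gamma_b}.
\]
Thus (T3), and (T4) when it is assumed, hold in their original form with $(\nu^{-1/2}+\sqrt p)^{-2}$ in place of $\nu$. Relation (\ref{eq:dim}) and the identity $\hb_{b+1}=\hb_b+\lambda t_{b+1}$ are unchanged. The proofs above use no other property of the recursion. \qed

\end{document}
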